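\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{infA}{(Informal) Theorem \ref{thm:few}}
\newtheorem*{infB}{(Informal) Theorem \ref{thm:many}}
\newtheorem*{infC}{(Informal) Theorem \ref{thm:lower}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Main}{\mathrm{Main}}
\newcommand{\Spare}{\mathrm{Spare}}

\title{What is a spare memory cell worth?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Bhattacharjee and Mahajan, a learner chooses which facts of an endless stream to keep, and is compared with the best of $N$ experts that keep $M$ facts each. We ask how its regret depends on the size $B$ of its own memory. With $B=M$ the regret is unbounded. We show that one more cell bounds it for all time, and we determine the trade-off with its leading constant. As $M,N\to\infty$ with $M<B\le MN^{o(1)}$, the minimax regret of randomized learners is
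\[
(1+o(1))\,\frac{M\ln N}{\eta},\qquad\text{where}\qquad \frac{e^\eta-1}{\eta}=\frac BM .
\]
This is asymptotic to $\frac12M^2\ln N$ at $B=M+1$, and is about $0.796\,M\ln N$ at $B=2M$. The same formula gives the regret of combining $N$ paging algorithms with a larger cache.
\end{abstract}

\tableofcontents

\section{Introduction}

An agent that runs for a lifetime must forget most of what it sees, and it may not know in advance which rule for forgetting will suit it. Some room beyond what any one rule needs would let it hedge between rules. How much does that room buy?

\citet{BM22} introduced a model in which the question can be made precise. Each step of an arbitrary stream is one of two kinds:
\begin{itemize}
\item a fact is \emph{taught}, and the learner may store it; or
\item a question is \emph{asked}, and the learner makes a mistake unless it holds the matching fact.
\end{itemize}
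The learner competes with $N$ experts, each with room for $M$ facts, the best of which makes $\OPT$ mistakes. Given an oracle that says whether an expert holds a fact, their algorithm stores $2M$ facts and makes $O(\OPT\log N+M\log N)$ mistakes. They also prove a lower bound of $\Omega(\OPT+M\log N)$ for memory $O(M)$.

We take the learner's memory $B$ as the variable, and study the \emph{regret}: the expected number of mistakes minus $\OPT$. On a stream that never ends, the natural goal is regret that never grows. We find the least memory for which this is possible, and the value of each further cell.

\paragraph{Some difficulties:}
The usual approach gives each expert a weight and favors the facts held by heavy experts. Two things stand between this approach and a sharp bound.
\begin{enumerate}
\item When an expert gains weight, so do its older facts, which the learner may have discarded already. This is the catching-up problem identified by \citet{BM22}. Charging $M$ mistakes for each change of expert gives the wrong constant.
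\item The memory limit must hold at every step. An algorithm that loses each fact with some small probability $\delta$ has regret $\delta T$ on $T$ questions that all the experts answer.
\end{enumerate}

\subsection{Our Contributions}

For $c>1$, let $\eta(c)$ be the positive solution of $(e^\eta-1)/\eta=c$. It lies between $\ln c$ and $2\ln c$. We begin with a learner that has very little room to spare.

\begin{infA}
For $1\le k\le M$, a randomized learner with memory $M+k$ makes at most $\OPT+O(M^2\log N/k)$ mistakes in expectation, at every time. For $k=o(M)$ the regret is at most $(1+o(1))M^2\ln N/(2k)$.
\end{infA}

This learner hands its main memory from one expert to the next a cell at a time, starting before the lead changes. The spare cells sample an independently chosen expert, and the questions they answer pay for the handovers.

With more room, we use a different idea: put the weights on the experts' \emph{memory cells}. An update then favors only the fact that has just been presented, so there is never anything to catch up on.

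\begin{infB}
If $B-M$ is much larger than $\sqrt{B\log B}$, a randomized learner with memory $B$ has regret at most $(1+o(1))M\ln N/\eta(B/M)$, at every time.
\end{infB}

A single construction shows that both constants are the best possible.

\begin{infC}
With memory $M$, every learner has unbounded regret. With memory $B$, where $M<B\le MN^{o(1)}$, every learner has regret at least $(1-o(1))M\ln N/\eta(B/M)$.
\end{infC}

The ranges of the two upper bounds overlap, which gives the formula in the abstract (Corollary~\ref{cor:main}) and its counterpart for paging (Corollary~\ref{cor:paging}).

To reach the exact constant, our learners need to know in which cell an expert keeps a fact. They can be told this by the oracle, or work it out by listing the experts' questions without the answers. With only the oracle of \citet{BM22}, and $O(N+B)$ numbers as auxiliary state, we come within a factor $4+o(1)$ of the optimum throughout the range. We do not know whether the exact constant can be reached with so little state.

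\subsection{Related Work}

The closest work is \citet{BM22}, whose algorithms are deterministic and lose a factor $\log N$ on $\OPT$. They also give an algorithm for value-based experts that needs no oracle; we use an oracle throughout. Our lower bound borrows their device of teaching several blocks of facts and then asking about one.

Giving an online algorithm a larger cache than its benchmark goes back to \citet{ST85}. \citet{FKL91} combine paging algorithms at a multiplicative loss, by evicting pages that one of them lacks. \citet{BB00} treat the combination problem as experts with switching costs and obtain $(1+\epsilon)\OPT+O(M\log N/\epsilon)$ with no extra memory. Their method also applies to the present model. It gives regret $O(\sqrt{MT\log N})$ over $T$ steps, and the paging bounds of \citet{DM19} and \citet{EKS21} likewise grow as $\sqrt T$.

In ordinary prediction with experts, \citet{FO22} let the learner take the best of several chosen experts in each round. \citet{BGIKM23} show that two choices already give regret $O(\log N)$ for all time. Their idea is that a second, independent perturbed leader \citep{KV05} pays for the instability of the first, even if it is consulted only occasionally. Our spare cells in Section~\ref{sec:few} use this idea. In those models the choices are made afresh in each round, so neither difficulty above arises.

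Our weight updates in Section~\ref{sec:many} are made only when the learner is at risk of a mistake, in the spirit of Winnow \citep{L88}. Rounding a fractional allocation by scaling and independent sampling is standard for large capacities; see, for example, \citet{EFN22}. \citet{NSBT25} show that lossless rounding is impossible in a related rental problem. Our rounding must preserve the probability of every fact, however long it stays in memory.

\section{Setting}\label{sec:setting}

We use the protocol of \citet{BM22}, shown in Figure~\ref{fig:model}, and identify a question with its fact. There are $N\ge2$ experts. Expert $i$ holds a set $S_i$ of at most $M$ facts, and the learner holds at most $B$ facts. All memories start empty.

\begin{figure}[h]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
In step $t=1,2,\ldots$
\begin{enumerate}
\item The adversary \emph{presents} $q_t$, either as a teaching step or as an evaluation.
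\item In an evaluation, each party that holds $q_t$ scores a \emph{hit}, and each other party makes a mistake.
\item In both cases, each party may add $q_t$ to its memory and may drop any facts. It must end the step within its memory limit.
\end{enumerate}
\end{minipage}}
\caption{The question-answering protocol.}\label{fig:model}
\end{figure}

The learner may be randomized, but its memory limit holds with probability one. The stream and the experts' memories do not depend on its coins. We write $G_i$ for the number of hits of expert $i$ so far.

\begin{definition}[Oracles]
The \emph{membership oracle} reports whether a given expert currently holds a given fact. Regard each expert's memory as $M$ numbered cells, in which a fact stays put until it is dropped. The \emph{address oracle} also reports the number of the cell that holds the fact.
\end{definition}

The membership oracle is the one used by \citet{BM22}. As in their algorithms, we call it before and after the experts update, and only on $q_t$ and on questions that we have stored.

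\begin{definition}[Regret]
The regret at time $T$ is $\E[\text{learner's mistakes}]-\OPT$, which equals $\max_iG_i-\E[\text{learner's hits}]$. Let $R(M,B,N)$ be the infimum, over learners with memory $B$ and the membership oracle, of the supremum of the regret over all experts, streams and times.
\end{definition}

\begin{remark}[Auxiliary state]\label{rem:aux}
Auxiliary state may not contain answers. The definition of $R$ puts no other limit on it, and our upper bounds state how much they use. A learner can simulate the address oracle by keeping a table of the at most $MN$ questions held by the experts, and updating it with the membership oracle. So $R$ is the same for both oracles.
\end{remark}

Since $(e^\eta-1)/\eta=\int_0^1e^{\eta u}\,du$ is convex and increasing in $\eta$, the function $\eta(c)$ is concave and increasing, with $\eta(1)=0$. The integral lies between $e^{\eta/2}$ and $e^\eta$, so
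\begin{equation}\label{eq:eta}
\ln c\le\eta(c)\le2\ln c\le2(c-1).
\end{equation}

\section{Upper Bound: A Few Spare Cells}\label{sec:few}

Suppose that a fraction $p$ of the weight is on experts who can answer the current question. A learner that follows one random expert falls behind by an amount proportional to $p(1-p)$ and to its learning rate. A spare cell that copies a random fact from a second random expert wins back about $p(1-p)/M$. For a small enough learning rate, which does not depend on time, the second effect outweighs the first.

\begin{theorem}[Upper Bound: A Few Spare Cells]\label{thm:few}
Let $1\le k\le M$. Algorithm~\ref{alg:handover} uses memory $M+k$ and $O(N+k)$ numbers as auxiliary state. At every time, its regret is at most
\begin{enumerate}
\item[(a)] $(M+1)\bigl(\frac{M}{2k}+10\bigr)\ln N$ with the address oracle;
\item[(b)] $(M+1)\bigl(\frac{2M}{k}+10\bigr)\ln N$ with the membership oracle.
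\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pf:few}.

\subsection{Gradual Handover algorithm}

Set $r=k/M$ in case (a) and $r=k/(4M)$ in case (b), and let
\[
\beta=\frac r{1+20r},\qquad\gamma=\frac{2\beta}{M+1}.
\]
At the start, draw independent variables $Z_i,Z_i'$ such that $e^{-\gamma Z_i}$ and $e^{-\gamma Z'_i}$ are exponential with mean one. The \emph{score} of expert $i$ is $s_i=G_i+Z_i$. The \emph{pair} consists of the two experts with the highest scores. The \emph{scout} is the expert that maximizes $G_i+Z_i'$.

For a pair $\{a,b\}$, the \emph{quota} $\ell_a$ is the element of $\{0,\ldots,M\}$ nearest to $M/2+s_a-s_b$, and $\ell_b$ is defined symmetrically. Ties have probability zero and we ignore them. Thus
\begin{equation}\label{eq:quota}
\ell_a+\ell_b=M,\qquad\text{and}\qquad \ell_a=M\iff s_a-s_b>\tfrac{M-1}2 .
\end{equation}
The learner's memory is the union of a set $\Main$ of at most $M$ facts and a set $\Spare$ of at most $k$ facts.

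\begin{algo}[Gradual Handover]\label{alg:handover}
In step $t$, with current pair $\{a,b\}$:
\begin{enumerate}
\item Update the hit counts, the scores, and the quotas of $a$ and $b$. Let the experts update their memories.
\item Set $\Main\leftarrow(\Main\cup\{q_t\})\cap(S_a\cup S_b)$.
\item If $|\Main|=M+1$, choose $i\in\{a,b\}$ with $|\Main\cap S_i|>\ell_i$. Drop from $\Main$ a fact held by $i$ and not by the other member of the pair.
\item Recompute the pair, its quotas, and the scout. If the scout has changed, empty $\Spare$.
\item Remove from $\Spare$ the fact $q_t$ and all facts that the scout does not hold. If the scout holds $q_t$, \emph{offer} it to $\Spare$.
\end{enumerate}
\end{algo}

Line 3 can always be carried out. Indeed $|\Main\cap S_a|+|\Main\cap S_b|\ge M+1>\ell_a+\ell_b$, and a set of size $M+1$ is contained in neither $S_a$ nor $S_b$.

It remains to say which offers are accepted. In case (a), draw a uniformly random set of $k$ cell numbers at the start, and accept $q_t$ if the scout keeps it in one of those cells. In case (b), toss a fresh coin of bias $k/(2M)$ in every step, and accept if it shows heads and $|\Spare|<k$.

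\section{Upper Bound: Many Spare Cells}\label{sec:many}

When the learner has room for parts of many experts, we first let it hold fractions of facts.

\begin{definition}[Fractional Learner]
A fractional learner with budget $B_0$ deterministically maintains numbers $x_t(q)\in[0,1]$, starting from $x_0=0$, such that
\[
\sum_qx_t(q)\le B_0\qquad\text{and}\qquad x_t(q)\le x_{t-1}(q)\ \text{ for all }q\ne q_t .
\]
An evaluation in step $t$ earns it $x_{t-1}(q_t)$ hits. The evaluation is \emph{active} if $x_{t-1}(q_t)<1$.
\end{definition}

We give a fractional learner with regret at most $M\ln N/\eta(B_0/M)$, with no error term. We then round it, at a small cost in memory and none in regret.

\begin{theorem}[Upper Bound: Many Spare Cells]\label{thm:many}
Suppose that $B_0=B-4\sqrt{B\ln B}$ exceeds $M$. There are learners with memory $B$ whose regret at every time is at most
\begin{enumerate}
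\item[(a)] $M\ln N/\eta(B_0/M)$, with the address oracle and $O(MN+B)$ numbers as auxiliary state;
\item[(b)] $M\ln N/\ln(B_0/M)$, with the membership oracle and $O(N+B)$ numbers as auxiliary state.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pf:many}.

\subsection{Cell Weights and Expert Weights algorithms}

Let $c=B_0/M$. In the algorithm for part (a), a weight belongs to a cell, and it stays with that cell when the expert overwrites it.

\begin{algo}[Cell Weights]\label{alg:cell}
Give weight $1$ to each of the $MN$ cells. In step $t$:
\begin{enumerate}
\item If the step is an active evaluation, multiply the weight of every cell containing $q_t$ by $e^{\eta(c)}$.
\item After the experts update, let $W_t$ be the total weight and $W_t(q)$ the weight of the cells containing $q$. Set $x_t(q)=\min\{1,B_0W_t(q)/W_t\}$ for all $q$.
\end{enumerate}
\end{algo}

For part (b), where the cells cannot be seen, we keep one weight per expert.

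\begin{algo}[Expert Weights]\label{alg:expert}
Give weight $1$ to each expert. In step $t$:
\begin{enumerate}
\item If the step is an active evaluation, multiply the weight of every expert holding $q_t$ by $\mu=c^{1/M}$.
\item After the experts update, let $p_t(q)$ be the fraction of the weight on experts holding $q$. Set $x_t(q_t)=\min\{1,c\,p_t(q_t)\}$, and $x_t(q)=\min\{x_{t-1}(q),c\,p_t(q)\}$ for $q\ne q_t$.
\end{enumerate}
\end{algo}

Both are rounded in the same way. Let $\delta=B^{-1/2}$ and $y_t(q)=\min\{1,x_t(q)/(1-\delta)\}$. Call $q$ \emph{pinned} at time $t$ if $y_t(q)=1$.

\begin{algo}[Rounding]\label{alg:round}
In step $t$:
\begin{enumerate}
\item Add $q_t$ to memory and give it a fresh label $U(q_t)$, uniform in $(0,1]$.
\item Drop every fact $q$ with $U(q)>y_t(q)$.
\item If $B+1$ facts remain, drop the most recently presented one that is not pinned.
\end{enumerate}
\end{algo}

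A fact may stay in memory through any number of overflows. The order of eviction in line 3 makes its survival independent of the labels of all later arrivals.

\section{Lower Bound}\label{sec:lower}

The hard stream is simple. In each round, every expert is taught its own block of $M$ new facts, and then one block, chosen uniformly at random, is asked in full. The learner gains on the average expert. However, over a suitable number of rounds, the luckiest expert gains more.

\begin{theorem}[Lower Bound]\label{thm:lower}
We have $R(M,M,N)=\infty$. For $B>M$ and $\eta=\eta(B/M)$,
\[
R(M,B,N)\ \ge\ \frac M\eta\Bigl(\ln N-6\sqrt{(2+\eta)\ln N}\Bigr).
\]
Both statements hold even if only previously taught facts are asked and the experts are value-based, meaning that each keeps the $M$ best facts it has seen under a fixed ranking known to the learner.
\end{theorem}

\begin{remark}[Randomization is necessary]
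Against a deterministic learner with $B<MN$, let each round instead end with one question from that round which the learner has not stored. The learner never scores, while some expert scores in at least a $1/N$ fraction of the rounds.
\end{remark}

The three theorems together answer our question.

\begin{corollary}[Minimax Regret]\label{cor:main}
As $M,N\to\infty$ with $M<B\le MN^{o(1)}$,
\[
R(M,B,N)=(1+o(1))\,\frac{M\ln N}{\eta(B/M)} .
\]
With the membership oracle and $O(N+B)$ numbers as auxiliary state, regret at most $4+o(1)$ times this value is attainable.
\end{corollary}

\emph{Paging} is the variant in which every step is an evaluation and every party must hold $q_t$ at the end of step $t$. Mistakes are then page faults. An algorithm that combines paging algorithms can simulate them, so it needs no oracle.

\begin{corollary}[Paging]\label{cor:paging}
Any $N$ online paging algorithms with cache size $M$ can be combined into one with cache size $M+1$ whose expected number of faults, on every request sequence, exceeds that of the best of them by at most $(M+1)(M/2+10)\ln N$. For cache size $B$, in the regime of Corollary~\ref{cor:main}, the minimax excess is $(1+o(1))M\ln N/\eta(B/M)$.
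\end{corollary}

\section{Proofs}

In the upper bounds we fix the stream, the experts' memories and a final time $T$.

\subsection{Proof for Theorem \ref{thm:few}}\label{pf:few}

In an evaluation, call an expert a \emph{holder} if it scores a hit. Using the scores from before the step, define the margin
\[
Y_t=\max_{i\text{ holder}}s_i-\max_{i\text{ not a holder}}s_i ,
\]
where $\max\emptyset=-\infty$. Call the evaluation \emph{safe} if $Y_t>\frac{M-1}2$ and \emph{lost} if $Y_t<-\frac{M+1}2$. Call it \emph{costly} if the pair changes and the two highest scores before the step differ by at most $\frac{M+1}2$.

We first show that, in an amortized sense, $\Main$ answers every safe question. This needs no credit from the lost questions, which are left for $\Spare$.

\begin{lemma}[Counting Hits]\label{lem:hits}
For every outcome of the coins, the learner's number of hits is at least
\[
\#\{\text{safe evaluations}\}+\#\{\text{lost evaluations answered by }\Spare\}-M\cdot\#\{\text{costly evaluations}\}.
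\]
\end{lemma}

\begin{proof}
For the current pair $\{a,b\}$, let $A_i=S_i\setminus\Main$ and
\[
\Phi=\max\bigl\{\,|A_a\cap A_b|,\ |A_a|-\ell_b,\ |A_b|-\ell_a\,\bigr\}.
\]
Then $0\le\Phi\le M$, and initially $\Phi=0$. If $\ell_a=M$, then $\Phi=|A_a|$. Let $h=1$ if the step is an evaluation answered by $\Main$, and $h=0$ otherwise.

\emph{Lines 1 and 2.} These replace each $A_i$ by a subset of $A_i\setminus\{q_t\}$. So their effect $\Delta$ on $\Phi$ is at most $0$ whenever the quotas stay the same, and in particular in teaching steps. For evaluations we make three claims.
\begin{itemize}
\item \emph{Always, $\Delta\le h$.} The quotas can change only if exactly one member of the pair, say $a$, is a holder. If they do, $\ell_a$ rises by one and $\ell_b$ falls by one. Only the term $|A_a|-\ell_b$ can increase, and by at most one. If $h=0$, it does not increase, because $q_t$ leaves $A_a$.
\item \emph{If the evaluation is lost, $\Delta\le0$.} The top scorer, say $a$, is not a holder. If $b$ is not a holder either, the quotas stay the same. If $b$ is a holder, then $s_a-s_b$ exceeds $\frac{M+1}2$ before the step and $\frac{M-1}2$ after it, so they stay the same by \eqref{eq:quota}.
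\item \emph{If the evaluation is safe, $\Delta\le h-1$.} The top scorer $a$ is a holder. Either $b$ is a holder too, or $\ell_a=M$. In both cases the quotas stay the same, which settles the case $h=1$. Let $h=0$. In the first case $q_t$ leaves $A_a\cap A_b$, so all three terms decrease. In the second case $q_t$ leaves $A_a$, and $\Phi=|A_a|$ both before and after.
\end{itemize}

\emph{Line 3.} Suppose the dropped fact is in $S_a\setminus S_b$. Then $A_b$ and $A_a\cap A_b$ are unchanged. Afterwards $|\Main\cap S_a|\ge\ell_a$, so $|A_a|-\ell_b\le M-\ell_a-\ell_b=0$. Hence $\Phi$ does not increase.

\emph{Line 4.} Suppose the pair changes in an evaluation that is not costly. The previous top scorer $a$ still leads everyone by more than $\frac{M-1}2$. It has quota $M$ in both the old and the new pair, so $\Phi=|A_a|$ is unchanged. In a costly evaluation, $\Phi$ increases by at most $M$.

Thus in every step, the learner's number of hits is at least
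\[
(\text{change in }\Phi)+\one\{\text{safe}\}+\one\{\text{lost and answered by }\Spare\}-M\,\one\{\text{costly}\}.
\]
Summing over the steps proves the lemma, since the total change in $\Phi$ is nonnegative.
\end{proof}

Next we bound the probabilities of these events. For an evaluation $t$, let $\pi$ be the probability vector with $\pi_i\propto e^{\gamma G_i}$, using the counts from before the step. Let $p_t$ be the mass it gives to the holders, and let $v_t=p_t(1-p_t)$. These quantities are not random. Write $\nu=e^\beta=e^{\gamma(M+1)/2}$.

\begin{lemma}[Margins]\label{lem:margins}
In evaluation $t$, the scout is a holder with probability $p_t$, and
\begin{align*}
\Pr[\text{lost}]&\ge(1-p_t)/\nu, & \Pr\bigl[-1<Y_t\le\tfrac{M-1}2\bigr]&\le\beta\nu v_t,\\
\Pr[\text{the scout changes}]&\le\gamma\nu v_t, & \Pr[\text{costly}]&\le4\beta\gamma\nu^5v_t .
\end{align*}
\end{lemma}

\begin{proof}
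We omit the index $t$. The claims are immediate if $p\in\{0,1\}$, so let $0<p<1$. The variables $\xi_i=e^{-\gamma s_i}\sum_je^{\gamma G_j}$ are independent exponentials with rates $\pi_i$. Their minima over the holders and over the other experts have rates $p$ and $1-p$. Therefore
\[
\Pr[Y>y]=\frac p{p+(1-p)e^{\gamma y}} .
\]
This gives $\Pr[\text{lost}]=(1-p)/(1-p+p\nu)\ge(1-p)/\nu$. The density of $Y$ is
\[
\frac{\gamma v\,e^{\gamma y}}{(p+(1-p)e^{\gamma y})^2}\le\gamma v\,e^{\gamma|y|},
\]
which is at most $\gamma\nu v$ for $|y|\le\frac{M+1}2$. The bound for the interval $(-1,\frac{M-1}2]$ follows.

The margin $Y'$ defined from $Z'$ has the same law as $Y$. The scout is a holder exactly when $Y'>0$, and it changes exactly when $-1<Y'<0$. This proves both claims about the scout.

In a costly evaluation, a holder $i$ outside the pair overtakes a member $j$ of the pair that is not a holder. Let $g$ be the other member, and put $z=\xi_j$. Then $\xi_i\in(z,e^\gamma z)$ and $\xi_g\in[z/\nu,\nu z]$, and all the remaining variables exceed $z$. For a fixed triple $(i,j,g)$, this has probability at most
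\begin{align*}
&\int_0^\infty\pi_je^{-\pi_jz}\cdot\pi_i(e^\gamma-1)z\,e^{-\pi_iz}\cdot\pi_g(\nu-\nu^{-1})z\,e^{-\pi_gz/\nu}\cdot e^{-(1-\pi_i-\pi_j-\pi_g)z}\,dz\\
&\qquad\le\pi_i\pi_j\pi_g\,(e^\gamma-1)(\nu-\nu^{-1})\int_0^\infty z^2e^{-z/\nu}\,dz\ \le\ \pi_i\pi_j\pi_g\cdot\gamma\nu\cdot2\beta\nu\cdot2\nu^3 .
\end{align*}
The sum of $\pi_i\pi_j\pi_g$ over the possible triples is at most $p(1-p)$.
\end{proof}

Let $V=\sum_tv_t$, where the sum is over the evaluations up to time $T$.

\begin{lemma}[Spare Cells]\label{lem:spare}
The expected number of lost evaluations answered by $\Spare$ is at least $r(\nu^{-1}-2\beta\nu)V$.
\end{lemma}

\begin{proof}
Condition on $Z$ and $Z'$. Call a fact in the scout's memory \emph{fresh} if it was last presented in or after the step in which the scout last changed. Before the first change, all the scout's facts are fresh. A fresh fact was offered when it was last presented, and it is still in $\Spare$ if that offer was accepted.

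An offer is accepted with probability at least $r$. This is clear in case (a). In case (b), at the time of the offer $\Spare$ contains only other facts of the scout whose latest coin showed heads. The expected number of these is at most $(M-1)k/(2M)$. By Markov's inequality there is room with probability at least $1/2$, independently of the new coin.

Now remove the conditioning. Since $Z$ and $Z'$ are independent, Lemma~\ref{lem:margins} shows that the expected number of lost evaluations in which the scout is a holder is at least $V/\nu$. After each change of scout, at most $M$ evaluations ask for a fact of the scout that is not fresh: such a fact was in its memory at the time of the change, and can be asked only once while not fresh. The expected number of these evaluations is at most $M\gamma\nu V\le2\beta\nu V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:few}]
In evaluation $t$ the highest score increases by at most $\one\{Y_t>-1\}$. Hence for every expert $i$,
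\[
\#\{t:Y_t>-1\}\ \ge\ G_i+Z_i-\max_jZ_j .
\]
The minimum of $N$ independent exponentials of rate one has rate $N$, so $\E\max_jZ_j-\E Z_i=(\ln N)/\gamma$. With Lemmas~\ref{lem:hits}--\ref{lem:spare}, this gives
\[
\E[\text{hits}]\ \ge\ G_i-\frac{\ln N}\gamma+\Bigl(r(\nu^{-1}-2\beta\nu)-\beta\nu-8\beta^2\nu^5\Bigr)V .
\]
Since $\beta\le1/21$, we have $\nu^{-1}-2\beta\nu\ge1-4\beta$ and $\nu+8\beta\nu^5\le1+13\beta$. Also $r=\beta/(1-20\beta)$, and $(1+13\beta)(1-20\beta)\le1-4\beta$. So the coefficient of $V$ is nonnegative. The regret is at most
\[
\frac{\ln N}\gamma=(M+1)\Bigl(\frac1{2r}+10\Bigr)\ln N ,
\]
which gives both (a) and (b).
\end{proof}

\subsection{Proof for Theorem \ref{thm:many}}\label{pf:many}

Let $X_t$ be the fractional learner's total hits in active evaluations up to time $t$, and let $n_i$ be the number of hits of expert $i$ in active evaluations up to time $T$. In every other evaluation the learner earns a full hit. Its regret is therefore at most $\max_in_i-X_T$.

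\begin{lemma}[Cell Weights]\label{lem:cell}
Algorithm~\ref{alg:cell} is a fractional learner with budget $B_0$ and regret at most $M\ln N/\eta(c)$.
\end{lemma}

\begin{proof}
Each cell contains at most one fact, so $\sum_qx_t(q)\le B_0$. A fact $q\ne q_t$ enters no new cell in step $t$, and the weights of its cells do not change. The total weight does not decrease. Hence $x_t(q)\le x_{t-1}(q)$.

Write $\eta=\eta(c)$, so that $(e^\eta-1)/B_0=\eta/M$. In an active evaluation, $x_{t-1}(q_t)=B_0W_{t-1}(q_t)/W_{t-1}$, and therefore
\[
\frac{W_t}{W_{t-1}}=1+(e^\eta-1)\frac{x_{t-1}(q_t)}{B_0}\le\exp\Bigl(\frac\eta M\,x_{t-1}(q_t)\Bigr).
\]
Thus $W_T\le MNe^{\eta X_T/M}$. The weights of the $M$ cells of expert $i$ have product $e^{\eta n_i}$. By the inequality of arithmetic and geometric means, $W_T\ge Me^{\eta n_i/M}$. Comparing the two bounds gives $n_i-X_T\le M\ln N/\eta$.
\end{proof}

With one weight per expert, a fact is stored according to an outdated weight. The next proof shows that, in aggregate, this weight is at most $M$ updates old.

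\begin{lemma}[Expert Weights]\label{lem:expert}
Algorithm~\ref{alg:expert} is a fractional learner with budget $B_0$ and regret at most $M\ln N/\ln c$.
\end{lemma}

\begin{proof}
Monotonicity holds by definition, and the budget is respected because $\sum_qp_t(q)\le M$. Let $w_{i,t}$ be the weight of expert $i$ after step $t$. Put $W_t=\sum_iw_{i,t}$ and $\overline W_t=N\mu^{X_t}$. We prove by induction that $W_t\le\overline W_t$. This suffices, as it gives $\mu^{n_i}\le N\mu^{X_T}$.

Equality holds at time $0$. Suppose the claim holds before time $t$, and consider an active evaluation $u\le t$ that has a holder. Let $u^-$ be the previous step in which $q_u$ was presented. Since $u$ is active, $x_{u-1}(q_u)=c\,p_z(q_u)$ for some time $z$ with $u^-\le z<u$. Every holder in step $u$ has held $q_u$ since step $u^-$. Weights do not decrease, and $W_z\le\overline W_{u-1}$. Hence
\begin{equation}\label{eq:stamp}
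\overline W_u-\overline W_{u-1}\ \ge\ \overline W_{u-1}\,x_{u-1}(q_u)\ln\mu\ \ge\ c\ln\mu\sum_{i\text{ holder}}w_{i,u^-} .
\end{equation}

Fix an expert $i$, and let $u_1<\dots<u_n$ be its hits in active evaluations up to time $t$. Write $w_{i,u_j^-}=\mu^{m_j}$. We claim that for each integer $m\ge0$, at most $m+M$ indices $j$ have $m_j\le m$. If $j>m$ and $m_j\le m$, then $u_j^-<u_{m+1}\le u_j$, so $q_{u_j}$ is in $S_i$ just before step $u_{m+1}$. These facts are distinct, because the intervals $(u_j^-,u_j]$ belonging to one fact are disjoint. There are thus at most $M$ such indices $j>m$, which proves the claim.

It follows that the $j$th smallest of $m_1,\ldots,m_n$ is at least $j-M$. Using $c=\mu^M$ and $\mu\ln\mu\ge\mu-1$, we obtain
\[
c\ln\mu\sum_{j=1}^n\mu^{m_j}\ \ge\ \ln\mu\sum_{j=1}^n\mu^j\ \ge\ \mu^n-1=w_{i,t}-1 .
\]
Summing \eqref{eq:stamp} over $u$ now gives $\overline W_t-N\ge W_t-N$.
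\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
Apply Algorithm~\ref{alg:round} to any fractional learner with budget $B_0$. It uses memory $B$, and it holds each fact $q$ after step $t$ with probability at least $x_t(q)$.
\end{lemma}

\begin{proof}
Let $B_1=B_0/(1-\delta)$ and $\rho=\sqrt{3B\ln B}$. The hypothesis $B_0>M$ forces $B\ge3$. Since $B_0\le(1-\delta)B$, we have $B_1\le B$, and so $B_1=B_0+\delta B_1\le B_0+\sqrt B$. Therefore
\[
\sum_qy_t(q)\le B_1\le B-\rho-1 .
\]
In particular, fewer than $B$ facts are pinned. So line 3 can always be carried out, and the memory bound holds.

Fix $t$ and a fact $q$ with $x_t(q)>0$, last presented in step $s\le t$. The value $y_u(q)$ is nonincreasing for $u\in[s,t]$. If $q$ is pinned at time $t$, it has been pinned since step $s$, and is certainly held. Otherwise it passes all the tests in line 2 during $[s,t]$ with probability $y_t(q)=x_t(q)/(1-\delta)$. It suffices to show that line 3 can drop $q$ only on an event of probability at most $\delta$ that is determined by the labels drawn before step $s$.

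For $u\in[s,t]$, call a fact \emph{old} at time $u$ if it was presented before step $s$ and not during $[s,u]$. Let
\[
C_u=\#\{f\text{ old at time }u:\ U(f)\le y_u(f)\},\qquad m_u=\E C_u=\sum_{f\text{ old at time }u}y_u(f).
\]
Both are nonincreasing in $u$. Each $C_u$ is a sum of independent indicators determined by the labels drawn before step $s$.

Suppose line 3 drops $q$ in step $u$. Each of the other $B$ facts in memory is either counted by $C_u$, or was presented after $q$ and is pinned. There are at most $B_1-m_u$ facts of the second kind. Hence $C_u-m_u\ge B-B_1\ge\rho+1$.

Split $[s,t]$ into intervals on which $\lfloor m_u\rfloor$ is constant. There are at most $B$ of these, and they are not random. If $z$ is the first time in the interval containing $u$, then $C_z-m_z\ge C_u-m_u-1\ge\rho$. By Bernstein's inequality,
\[
\Pr[C_z-m_z\ge\rho]\le\exp\Bigl(-\frac{\rho^2}{2(m_z+\rho/3)}\Bigr)\le\exp\Bigl(-\frac{\rho^2}{2B}\Bigr)=B^{-3/2}.
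\]
The union of these events over the intervals has probability at most $B^{-1/2}=\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
By Lemma~\ref{lem:round}, the rounded learner has at least as many expected hits as the fractional one. Lemmas~\ref{lem:cell} and~\ref{lem:expert} give the two regret bounds.

Besides the weights, the learner keeps only the label, the value $x_t(q)$ and the order of presentation of each fact in its memory. This is enough to recognize active evaluations. A fact with $x_{t-1}(q)=1$ is pinned and hence in memory, so every evaluation of a fact outside memory is active.
\end{proof}

\subsection{Proof for Theorem \ref{thm:lower}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We first reduce the claim to one about Poisson variables, and then choose the length of the stream.

\paragraph{The stream:}
Round $j$ has $MN$ new facts, divided into one block of size $M$ for each expert. Expert $i$ ranks later rounds above earlier ones, and within a round it ranks its own block highest. In each round we teach all $MN$ facts, after which each expert holds exactly its own block. We then choose a block uniformly at random and ask each of its facts once.

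The owner of that block scores $M$ hits, and the other experts score none. The learner can score only on facts it held when the teaching ended. These number at most $B$ and are independent of the choice of block, so it scores at most $B/N$ hits in expectation.

Let the number of rounds be an independent Poisson variable with mean $N\tau$. The numbers $K_1,\ldots,K_N$ of rounds won by the experts are then independent Poisson variables with mean $\tau$. Averaging over streams gives
\begin{equation}\label{eq:poisson}
R(M,B,N)\ \ge\ M\,\E\max_iK_i-B\tau .
\end{equation}
For $B=M$, the right side is at least $\frac M2\E|K_1-K_2|$, which tends to infinity with $\tau$.

\paragraph{The length:}
Let $B>M$, $L=\ln N$ and $\sigma=\sqrt{(2+\eta)L}$. We may assume $L>6\sigma$, since the empty stream has regret $0$. Set
\[
I=\eta-1+e^{-\eta},\qquad x=\frac{L-3\sigma}I,\qquad\tau=xe^{-\eta}.
\]
The function $(2+\eta)I-\eta^2=(2+\eta)e^{-\eta}-2+\eta$ vanishes at $0$ and has derivative $1-(1+\eta)e^{-\eta}\ge0$. Hence $I\ge\eta^2/(2+\eta)$, and so
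\begin{equation}\label{eq:sigma}
\eta^2x\le\sigma^2 .
\end{equation}

By Chebyshev's inequality, a Poisson variable with mean $x$ lies within $2\sqrt x$ of $x$ with probability at least $3/4$. At each integer $j$ in this range, the ratio of the Poisson probabilities with means $\tau$ and $x$ is
\[
e^{x-\tau-\eta j}\ \ge\ e^{-xI-2\eta\sqrt x}\ \ge\ e^\sigma/N .
\]
Thus $\Pr[K_i\ge x-2\sqrt x]\ge3e^\sigma/(4N)$. Let $\varphi$ be the probability that none of $K_2,\ldots,K_N$ reaches $x-2\sqrt x$. Then $\varphi\le\exp(-\frac38e^\sigma)\le1/\sigma$, by two applications of $e^y\ge ey$. On that event we use $\max_iK_i\ge K_1$, and $K_1$ is independent of the event. Therefore
\[
\E\max_iK_i\ \ge\ (1-\varphi)(x-2\sqrt x)+\varphi\tau\ \ge\ x-2\sqrt x-\varphi(x-\tau).
\]

Substitute this into \eqref{eq:poisson} and multiply by $\eta/M$. The main term is
\[
\eta\Bigl(x-\frac BM\tau\Bigr)=\eta x-(e^\eta-1)\tau=xI=L-3\sigma .
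\]
By \eqref{eq:sigma}, the error terms satisfy $2\eta\sqrt x\le2\sigma$ and $\varphi\eta(x-\tau)\le\varphi\eta^2x\le\sigma$. Hence $\frac\eta MR(M,B,N)\ge L-6\sigma$.
\end{proof}

\subsection{Proofs for Corollaries \ref{cor:main} and \ref{cor:paging}}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Let $k=B-M$ and $\eta=\eta(B/M)$. By \eqref{eq:eta}, $\eta=o(\ln N)$, so Theorem~\ref{thm:lower} gives the lower bound. For the upper bound we may use the address oracle, by Remark~\ref{rem:aux}.

If $k\le M^{3/4}$, Theorem~\ref{thm:few}(a) gives regret $(1+o(1))M^2\ln N/(2k)$. This suffices, because $M/(2k)\le1/\eta$ by \eqref{eq:eta}.

If $k>M^{3/4}$, then $\epsilon=4\sqrt{B\ln B}/k$ tends to zero, and $B_0-M=(1-\epsilon)k$. By concavity, $\eta(B_0/M)\ge(1-\epsilon)\eta$. Now apply Theorem~\ref{thm:many}(a).

Finally, the bound in part (b) of Theorem~\ref{thm:few} is at most four times the bound in part (a). In Theorem~\ref{thm:many} the ratio is at most two, by \eqref{eq:eta}.
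\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:paging}]
If the given algorithms are randomized, condition on their coins. In paging, both members of the pair hold $q_t$ after step $t$. So Algorithm~\ref{alg:handover} adds $q_t$ in line 2 and does not drop it in line 3. It is therefore a paging algorithm, and Theorem~\ref{thm:few}(a) applies. This proves the first claim, and the upper bound for $B-M\le M^{3/4}$. For larger $B$, apply Theorem~\ref{thm:many}(a) with memory $B-1$, and keep the latest request in the remaining cell. The loss of one cell is absorbed in $\epsilon$ above.

For the lower bound, use the stream of Theorem~\ref{thm:lower} with blocks of size $M-1$. Each teaching step becomes a first request for a page, on which everyone faults. Request one more new page at the end of each teaching phase. Expert $i$ keeps the latest request and the pages of its own current block that have been requested. When the questions begin, each expert holds its whole block, and the learner holds at most $B-1$ pages of the blocks. The proof of Theorem~\ref{thm:lower} thus applies with $M-1$ and $B-1$ in place of $M$ and $B$. By concavity, $\eta\bigl(\frac{B-1}{M-1}\bigr)\le\frac M{M-1}\,\eta\bigl(\frac BM\bigr)$, so only a factor $1-o(1)$ is lost.
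\end{proof}

\begin{thebibliography}{12}

\bibitem[Bhaskara et~al.(2023)]{BGIKM23}
Aditya Bhaskara, Sreenivas Gollapudi, Sungjin Im, Kostas Kollias, and Kamesh Munagala.
\newblock Online learning and bandits with queried hints.
\newblock In \emph{Innovations in Theoretical Computer Science (ITCS)}, 2023. arXiv:2211.02703.

\bibitem[Bhattacharjee and Mahajan(2022)]{BM22}
Robi Bhattacharjee and Gaurav Mahajan.
\newblock Learning what to remember.
\newblock In \emph{Algorithmic Learning Theory (ALT)}, PMLR 167:70--89, 2022.

\bibitem[Blum and Burch(2000)]{BB00}
Avrim Blum and Carl Burch.
\newblock On-line learning and the metrical task system problem.
\newblock \emph{Machine Learning}, 2000.

\bibitem[Daniely and Mansour(2019)]{DM19}
Amit Daniely and Yishay Mansour.
\newblock Competitive ratio versus regret minimization: achieving the best of both worlds.
\newblock In \emph{Algorithmic Learning Theory (ALT)}, 2019. arXiv:1904.03602.

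\bibitem[Ekbatani et~al.(2022)]{EFN22}
Farbod Ekbatani, Yiding Feng, and Rad Niazadeh.
\newblock Online resource allocation with cancellations.
\newblock arXiv:2210.11570, 2022.

\bibitem[Emek et~al.(2021)]{EKS21}
Yuval Emek, Shay Kutten, and Yangguang Shi.
\newblock Online paging with a vanishing regret.
\newblock In \emph{Innovations in Theoretical Computer Science (ITCS)}, 2021. arXiv:2011.09439.

\bibitem[Falck and Orton(2022)]{FO22}
Damon Falck and Thomas Orton.
\newblock Trading off resource budgets for improved regret bounds.
\newblock In \emph{Conference on Neural Information Processing Systems (NeurIPS)}, 2022. arXiv:2210.05789.

\bibitem[Fiat et~al.(1991)]{FKL91}
Amos Fiat, Richard Karp, Michael Luby, Lyle McGeoch, Daniel Sleator, and Neal Young.
\newblock Competitive paging algorithms.
\newblock \emph{Journal of Algorithms}, 1991.

\bibitem[Kalai and Vempala(2005)]{KV05}
Adam Kalai and Santosh Vempala.
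\newblock Efficient algorithms for online decision problems.
\newblock \emph{Journal of Computer and System Sciences}, 2005.

\bibitem[Littlestone(1988)]{L88}
Nick Littlestone.
\newblock Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm.
\newblock \emph{Machine Learning}, 1988.

\bibitem[Nekouyan et~al.(2025)]{NSBT25}
Hossein Nekouyan, Bo Sun, Raouf Boutaba, and Xiaoqi Tan.
\newblock Online rounding schemes for $k$-rental problems.
\newblock arXiv:2507.19649, 2025.

\bibitem[Sleator and Tarjan(1985)]{ST85}
Daniel Sleator and Robert Tarjan.
\newblock Amortized efficiency of list update and paging rules.
\newblock \emph{Communications of the ACM}, 1985.

\end{thebibliography}
\end{document}
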